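# Reverse propagation on networks with a nearly minimal set of independent variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Reduced-space methods for global optimization branch on a few independent variables and leave the others to constraint propagation. It has been open how to choose these variables, and how many are needed for convergence from the initial bounds. Here, both questions are answered for a form of reverse propagation that treats bounded groups of equations together. The equations are smooth, have bounded size and derivatives, and are coupled through a network of subexponential growth, such as a chain or a mesh. They may be nonconvex and may have singular or multiple solutions. The governing quantity is a *numerical dimension*, which counts well-separated approximate solutions at a prescribed resolution. For fixed resolution, a linear-time procedure selects the independent variables. Apart from the global parameters of the model, their number is at most a constant times the numerical dimension at any solution that keeps a fixed distance from the bounds. Given such a solution, this number is within a constant factor of that of every parametrization that is stable at this resolution, even a nonlinear one. The remaining variables receive relaxations with second-order convergence. No constant depends on the size of the network. On general networks of bounded degree, enclosing the solutions is NP-hard even in numerical dimension zero. On square grids, the cost of the enclosure step is essentially optimal in the resolution under the exponential time hypothesis.

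**Keywords** Constraint propagation · Global optimization · McCormick relaxations · Reduced space · Convergence order

**Mathematics Subject Classification** 65G40 · 65H10 · 65K05 · 90C26

## 1 Introduction

Many nonconvex programs contain a large system of equations but have few degrees of freedom. Since the cost of branch-and-bound can grow exponentially with the number of branching variables, it is attractive to branch on a small set of *independent* variables only. Bounds and relaxations for the *dependent* variables must then be derived from the equations.

Wechsung, Scott, Watson and Barton [21] introduced reverse McCormick propagation for this purpose. Their relaxations are valid whether the equations have no solution, one solution or many. They left open how to partition the variables so that the method converges [21, Sects. 6.3 and 9]. They suggested that the independent variables should determine at most one solution, and they pointed out that a convergence result for the interval bounds was missing. This paper relates the required number of independent variables to the geometry of the approximate solutions.

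### 1.1 Review of reduced-space methods

Epperly and Pistikopoulos [9] gave structural conditions under which some variables need no branching. Stuber et al. [20] derived relaxations of implicit functions from interval Newton methods [17], on boxes where the solution exists and is unique. Cao and Khan [5] obtained more general relaxations from convex parametric programs. Kannan and Barton [13] showed that constraint propagation can raise the convergence order of reduced-space schemes.

In applications the partition comes from the modeler, as in the flowsheet studies of Bongartz and Mitsos [4], or from the sparsity pattern, as in tearing [2]. The sparsity pattern does not reveal where a model has multiple steady states or turning points. We know of no earlier selection rule that guarantees convergence from the initial bounds with a nearly minimal number of variables.

### 1.2 Connection to optimization on graphs

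Bienstock and Muñoz [3] approximate polynomial programs of bounded treewidth by linear programs. Meshes of dimension two or more have unbounded treewidth. Angelidakis et al. [1] solve planar independent set problems exactly when the optimum is unique and stable.

A second line of work concerns the decay of perturbations along a graph. This is known for band matrices [7], for convex network problems [18], and for nonlinear programs in a neighborhood of a regular solution [19]. A global method must also account for points far from any known solution, and for singular points.

### 1.3 Replacing uniqueness with numerical dimension

Consider equations $H(z,p)=0$ on a network with $N$ sites, where $z\in[0,1]^m$ is distributed over the sites and $p\in[0,1]^d$ may enter every equation. Suppose that the local sizes and the first two derivatives are bounded and that the network has subexponential growth (Assumptions 1 and 2). Fix a resolution $\delta$. The range of $p$ is divided into a constant number of cubes. In $O(N)$ operations, each cube is either shown to be infeasible or given a set $T$ of components of $z$ that become independent variables in addition to $p$.

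The main result, Theorem 1, is that

$$|T|\le C\left(\dim_\delta(\xi,p)+\|H(\xi,p)\|^2\right) \tag{1}$$

for *every* $p$ in the cube and *every* $\xi\in[\delta,1-\delta]^m$. Here $\dim_\delta$ is the numerical dimension, and $C$ does not depend on $N$. The procedure does not need to know $\xi$. If $\xi$ is a solution, Theorem 2 gives a matching lower bound at a finer resolution. Theorems 3 and 4 establish second-order convergence and a node count for branch-and-bound that is exponential in the right-hand side of (1), but independent of $m$.

The updates are stronger than the operation-by-operation updates of [21]. Example 1 shows that some strengthening is necessary. Several ingredients are classical: neighborhood consistency [11], the hole-filling argument of elliptic regularity [22], preconditioners computed by linear programming [14], and the Krawczyk iteration [17,20]. The numerical dimension is modeled on local metric entropy [15]. Theorem 2 resembles results on determining nodes and functionals for dissipative evolution equations [6,10].

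Section 2 outlines the method, and Sect. 3 contains the definitions and a decay estimate. Section 4 analyzes the interval updates, and Sect. 5 derives the partition. Relaxations and branch-and-bound are treated in Sect. 6. Lower bounds on the cost are proved in Sect. 7, examples follow in Sect. 8, and Sect. 9 concludes.

## 2 Method description

The method has three steps. First, the bounds at each site are tightened using all equations within a fixed distance. Second, each variable is tested. It becomes dependent if the nearby bounds are now narrow and some combination of the nearby equations gives a contracting formula for it. Otherwise it becomes independent. Third, bounds and relaxations are propagated through the contracting formulas at each branch-and-bound node.

The central point is that the test rarely fails. Take a solution and suppose that the test fails at some site. Then the solution can be altered near that site while changing the residuals very little. Alterations at distant sites do not interact, so they can be switched on and off separately. Many failures therefore produce exponentially many well-separated approximate solutions, and the numerical dimension is large.

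## 3 Preliminary definitions and results

### 3.1 Network models

A *network* is a finite undirected graph with a set $V$ of $N$ *sites*. The ball of radius $j$ about a site $v$ is denoted by $B(v,j)$. Let $\boldsymbol x=[0,1]^m$ and consider

$$f^*=\min_{z\in\boldsymbol x,\;p\in[0,1]^d}\ f(z,p)\equiv\frac1N\sum_{v\in V}f_v(z,p)\quad\text{s.t.}\quad G(z,p)\le0,\quad H(z,p)=0, \tag{P}$$

with $f^*=+\infty$ if (P) is infeasible.

**Assumption 1** Each component of $z$, $G$ and $H$ belongs to one site, and each site has at most $s$ components of each. Every scalar function at $v$, including $f_v$, depends only on $p$ and on the variables in $B(v,1)$. It is twice continuously differentiable. On $[0,1]^{m+d}$, the absolute values of the entries of its gradient sum to at most $L$, where $L\ge1$, and the same holds for its Hessian.

**Assumption 2** There is a nondecreasing function $\gamma$ with $\log\gamma(j)=o(j)$ such that $|B(v,j)|\le\gamma(j)$ for all $v$ and $j$.

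Both assumptions are in force through Sect. 6, and $\delta\in(0,1/4]$ is fixed. A *constant* depends only on $s,d,L,\gamma$ and $\delta$. The letter $C$ denotes constants whose values may differ. Operations are counted in exact real arithmetic, with unit cost for the value and gradient of a scalar function.

For vectors, $\|\cdot\|$, $|\cdot|$ and $\|\cdot\|_1$ denote the Euclidean, maximum and sum norms. A subscript that is a site or a set of sites restricts a norm to the components located there. A point is *$\varepsilon$-feasible* if it lies in $[0,1]^{m+d}$ and violates no constraint by more than $\varepsilon$.

### 3.2 Numerical dimension

**Definition 1** A set $Z\subset\boldsymbol x$ is a *$\delta$-packing* at $(\xi,p)$ if there is $r>0$ such that

$$\|z-\xi\|\le4r,\qquad \|H(z,p)-H(\xi,p)\|\le\delta r,\qquad \|z-z'\|\ge r$$

for all $z\in Z$ and $z'\in Z\setminus\{z\}$. The *numerical dimension* $\dim_\delta(\xi,p)$ is the largest value of $\log_2|Z|$ over these sets.

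All scales $r$ are admitted. Small scales detect nearly singular directions of the Jacobian, and large scales detect distant solutions. The maximum exists by the usual volume bound: a ball of radius $a$ in $\mathbb R^j$ contains at most $(1+2a/b)^j$ points at mutual distance at least $b$.

The next definition makes the "at most one solution" condition of [21] quantitative. It allows the independent variables to be arbitrary Lipschitz functions of $z$.

**Definition 2** Let $\Pi:\boldsymbol x\to\mathbb R^j$ be $1$-Lipschitz in the Euclidean norms. It is a *$\kappa$-stable parametrization* at $p$ if, for all $z,z'\in\boldsymbol x$,

$$\|z-z'\|\le\kappa\big(\|H(z,p)\|+\|H(z',p)\|+\|\Pi(z)-\Pi(z')\|\big).$$

**Lemma 1** *Suppose that $H(\xi,p)=0$ and that there is a $\kappa$-stable parametrization at $p$ with $j$ parameters. Then $\dim_{\delta'}(\xi,p)\le j\log_2(1+16\kappa)$ for $0<\delta'\le1/(4\kappa)$.*

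*Proof* Distinct points of a $\delta'$-packing satisfy $r\le\kappa(2\delta'r+\|\Pi(z)-\Pi(z')\|)$. Their images are therefore at least $r/(2\kappa)$ apart. These images lie within $4r$ of $\Pi(\xi)$, and the volume bound applies. □

### 3.3 A decay estimate

Set $\beta=\delta/8$ and $K=sL^2\gamma(1)/\beta^2$. Let $R$ be the least positive even integer with

$$100\,Ls\,\gamma(R)\,(1-1/K)^{R/4}\le\beta. \tag{2}$$

It exists by Assumption 2. Define

$$C_0=\frac{\sqrt{s\gamma(R)}}{\beta},\qquad \omega=\frac1{100\,C_0L},$$

and let $q$ be the least power of two with $q\ge2C_0L/\omega$.

**Lemma 2** *Let $F$ be defined on a box $\boldsymbol b\subset\mathbb R^m$ that contains $0$, with $F(0)=0$. Suppose that $F$ has at most $s$ components at each site $u$, and that these depend only on the variables in $B(u,1)$ and are $L$-Lipschitz in the maximum norm. If $\|F(e)\|\ge\beta\|e\|$ for all $e\in\boldsymbol b$ supported in $B(v,R)$, then*

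$$|e|_v\le\omega|e|+C_0|F(e)|_{B(v,R)}\qquad\text{for all }e\in\boldsymbol b. \tag{3}$$

*Proof* Write $B_j=B(v,j)$, $E_j=\|e\|_{B_j}^2$ and $\eta=|F(e)|_{B_R}$. For $2\le j\le R$, let $e^j\in\boldsymbol b$ agree with $e$ on $B_j$ and vanish elsewhere.

At the sites in $B_{j-1}$, $F(e^j)$ agrees with $F(e)$. Outside $B_{j+1}$ it vanishes. At any other site $u$, its components are bounded by $L\|e^j\|_{B(u,1)}$, and $B(u,1)$ does not meet $B_{j-2}$. Each site lies in at most $\gamma(1)$ of these balls. Hence

$$\beta^2E_j\le\|F(e^j)\|^2\le s\gamma(R)\eta^2+sL^2\gamma(1)(E_j-E_{j-2}).$$

Rearranging gives $E_{j-2}\le(1-1/K)E_j+C_0^2\eta^2/K$. Applying this for $j=2,4,\dots,R$ yields

$$E_0\le(1-1/K)^{R/2}s\gamma(R)|e|^2+C_0^2\eta^2.$$

By (2), the coefficient of $|e|^2$ is at most $\omega^2$. □

The proof only truncates vectors and never averages them. For this reason it needs no convexity.

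## 4 Reverse interval propagation on balls

Divide $[0,1]^d$ into $q^d$ cubes of side $1/q$. In the following, $\boldsymbol p$ is one of these cubes and $\bar p$ is its midpoint.

**Definition 3** The *ball update* at a site $v$ divides the range of each variable in $B(v,R+1)$ into $q$ equal intervals. A cell of the resulting grid is *kept* if its midpoint $\bar z$ satisfies $|H(\bar z,\bar p)|_{B(v,R)}\le L/q$. The new interval of each variable at $v$ is the hull of its ranges in the kept cells.

All sites are updated once, in parallel. If some site keeps no cell, $\boldsymbol p$ is *discarded*. Otherwise the new box is denoted by $\tilde{\boldsymbol x}$.

Every point is within $1/(2q)$ of the midpoint of its cell. Thus, for $(z,p)\in\boldsymbol x\times\boldsymbol p$,

$$|H(z,p)|_{B(v,R)}\le\frac L{2q}\ \Longrightarrow\ z\text{ lies in a cell kept at }v\ \Longrightarrow\ |H(z,p)|_{B(v,R)}\le\frac{3L}{2q}. \tag{4}$$

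In particular, no solution is lost. From now on, $\boldsymbol p$ is assumed not to be discarded.

For the analysis, fix $p\in\boldsymbol p$ and $\xi\in[\delta,1-\delta]^m$. Let

$$F(e)=H(\xi+e,p)-H(\xi,p),\qquad e\in\boldsymbol x-\xi,$$

and let $J$ be the Jacobian of $F$ at $0$.

**Definition 4** A site $v$ is *ambiguous* if some nonzero $e\in\boldsymbol x-\xi$ supported in $B(v,R)$ satisfies $\|F(e)\|\le\beta\|e\|$. It is *violated* if $|H(\xi,p)|_v>L/(2q)$. The sets of ambiguous and violated sites are denoted by $A$ and $Q$.

**Lemma 3** *If $v\notin A$ and $B(v,R)\cap Q=\emptyset$, then $|z-\xi|_v\le2\omega$ for all $z\in\tilde{\boldsymbol x}$.*

*Proof* Take a point $z$ of a cell kept at $v$, and extend it by $\xi$ outside $B(v,R+1)$. By (4) and the hypothesis on $Q$, $|F(z-\xi)|_{B(v,R)}\le2L/q$. Lemma 2 gives $|z-\xi|_v\le\omega+2C_0L/q\le2\omega$. Taking hulls preserves this bound. □

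Next, it is shown that ambiguous sites generate packings.

**Lemma 4** *It holds that $|A|\le C\dim_\delta(\xi,p)$.*

*Proof* Assume that $A\ne\emptyset$. We first bring the vectors in Definition 4 to comparable lengths. Set $a=\beta/(L\sqrt{s\gamma(1)})$, so that $a\le\delta$. By Taylor's theorem, each component of $F(e)-Je$ at a site $u$ is bounded by $\frac L2\|e\|\,\|e\|_{B(u,1)}$. Summing squares gives

$$\|F(e)-Je\|\le\frac{\beta}{2a}\|e\|^2. \tag{5}$$

Let $e$ be as in Definition 4 with $\|e\|<a$. By (5), $\|Je\|\le\frac32\beta\|e\|$. The vector $e'=ae/\|e\|$ lies in $\boldsymbol x-\xi$ because $a\le\delta$, and (5) gives $\|F(e')\|\le2\beta a$. Consequently, each $v\in A$ has a vector $e^v\in\boldsymbol x-\xi$ supported in $B(v,R)$ with

$$a\le\|e^v\|\le\sqrt{s\gamma(R)},\qquad \|F(e^v)\|\le2\beta\|e^v\|.$$

A maximal subset of $A$ with mutual distances greater than $2R+2$ has at least $|A|/\gamma(2R+2)$ elements. The possible lengths of the $e^v$ are covered by a constant number of intervals of the form $[b,2b]$. Hence this subset contains a set $A'$ of $M\ge|A|/C$ sites with $b\le\|e^v\|\le2b$ for a common $b$.

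For $\sigma\subset A'$, define $z^\sigma=\xi+\sum_{v\in\sigma}e^v$, and put $r=b\sqrt M/2$. The supports of the $e^v$ are disjoint, and no equation involves two of them. Therefore $z^\sigma\in\boldsymbol x$ and

$$\|z^\sigma-\xi\|\le2b\sqrt M=4r,\qquad \|F(z^\sigma-\xi)\|\le2\beta\|z^\sigma-\xi\|\le\delta r.$$

Moreover, $\|z^\sigma-z^{\sigma'}\|\ge r$ whenever $\sigma$ and $\sigma'$ differ in more than $M/4$ elements.

It remains to apply the Gilbert–Varshamov argument. By Hoeffding's inequality, at most $2^M\exp(-M/8)$ subsets differ from a given one in at most $M/4$ elements. A greedy choice thus produces a $\delta$-packing with at least $\exp(M/8)$ points. It follows that $M\le8\dim_\delta(\xi,p)$. □

## 5 Partitioning variables

### 5.1 The selection rule

Let $\bar y$ be the midpoint of $\tilde{\boldsymbol x}\times\boldsymbol p$.

**Definition 5** A variable $z_i$ at a site $v$ is *dependent* if the following conditions hold:

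1. In $\tilde{\boldsymbol x}$, every variable in $B(v,R+1)$ has an interval of width at most $4\omega$.
2. There is a vector $c_i$, supported on the equations in $B(v,R)$, such that
$$\Psi_i(z,p)\equiv z_i-c_i^{\mathsf T}H(z,p)$$
satisfies $\|c_i\|_1\le C_0$ and $\|\nabla_z\Psi_i(\bar y)\|_1\le1/32$.

The indices of all other variables form the set $T$. The *independent* variables are $\pi=(p,z_T)$, and the vector of dependent variables is denoted by $x$.

The second condition is a linear feasibility problem of constant size. Every solution satisfies the redundant constraints $z_i=\Psi_i(z,p)$.

The function $\Psi_i$ involves only $p$ and the variables in $B(v,R+1)$. On $\tilde{\boldsymbol x}\times\boldsymbol p$, these stay within $2\omega$ of $\bar y$. Hence, on this box,

$$\|\nabla_z\Psi_i\|_1\le\frac1{32}+2\omega C_0L\le\frac1{16},\qquad \|\nabla_p\Psi_i\|_1\le C_0L. \tag{6}$$

The absolute values of the entries of its Hessian sum to at most $C_0L$.

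**Theorem 1** *Under Assumptions 1 and 2, $\tilde{\boldsymbol x}$, $T$ and the vectors $c_i$ can be computed in $CN$ operations. For every $p\in\boldsymbol p$ and $\xi\in[\delta,1-\delta]^m$,*

$$|T|\le C\left(\dim_\delta(\xi,p)+\|H(\xi,p)\|^2\right).$$

*Proof* Each ball update and each test has constant size, which proves the first claim.

Let $z_i$ be a variable at a site $v$ for which $B(v,2R+1)$ does not meet $A\cup Q$. We show that $z_i$ is dependent. Lemma 3 applies at every site of $B(v,R+1)$. Thus the first condition of Definition 5 holds, and $\bar y$ is within $2\omega$ of $(\xi,p)$ in all coordinates on which the equations in $B(v,R)$ depend.

Since $v\notin A$ and $\xi$ is an interior point, differentiation along rays shows that $\|Je\|\ge\beta\|e\|$ for all $e$ supported in $B(v,R)$. Lemma 2, applied to $J$ and extended by homogeneity, gives

$$e_i\le\omega|e|+C_0|Je|_{B(v,R)}\qquad\text{for all }e\in\mathbb R^m.$$

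The right-hand side is the support function of the compact convex set

$$\{g+J^{\mathsf T}c:\ \|g\|_1\le\omega,\ \|c\|_1\le C_0,\ c\text{ supported in }B(v,R)\}.$$

By the separation theorem, this set contains the $i$th unit vector. For the corresponding $c_i=c$, we obtain $\|\nabla_z\Psi_i(\xi,p)\|_1\le\omega$. Therefore

$$\|\nabla_z\Psi_i(\bar y)\|_1\le\omega+2\omega C_0L\le\frac3{100}<\frac1{32},$$

and the second condition holds.

It follows that $|T|\le s\gamma(2R+1)(|A|+|Q|)$. Lemma 4 bounds $|A|$, and $|Q|\le(2q/L)^2\|H(\xi,p)\|^2$. □

*Remark 1* An exact solution need not exist. A point that violates $j$ equations by bounded amounts contributes $O(j)$ through the residual term. Bounds that are expected to be active can be listed in $G$ and the box enlarged, provided Assumption 1 holds on the larger box.

### 5.2 Near-optimality of the partition

**Theorem 2** *Under Assumptions 1 and 2, there is a constant $\kappa_0$ such that the following hold for every $p\in\boldsymbol p$.*

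1. *The map $z\mapsto z_T$ is a $\kappa_0$-stable parametrization at $p$.*
2. *If $\xi\in[\delta,1-\delta]^m$ satisfies $H(\xi,p)=0$, then, with $\delta_0=1/(4\kappa_0)$,*
$$C^{-1}\dim_{\delta_0}(\xi,p)\le|T|\le C\dim_\delta(\xi,p).$$
3. *If such a solution exists, then every $1/(4\delta)$-stable parametrization at $p$ has at least $|T|/C$ parameters.*

*Proof* Let $z,z'\in\boldsymbol x$ and $e=z-z'$. Put $R'=2R+1$ and, for each site $u$,

$$a_u=|H(z,p)|_u+|H(z',p)|_u+|e_T|_u.$$

We claim that

$$|e|_v\le\tfrac1{16}|e|_{B(v,R')}+2q\,|a|_{B(v,R')}\qquad\text{for all }v. \tag{7}$$

Consider a variable $z_i$ at $v$. If $i\in T$, then $|e_i|\le a_v$. If $|a|_{B(v,R')}>L/(2q)$, the bound follows from $|e_i|\le1$. In the remaining case, (4) shows that the components of $z$ and $z'$ in $B(v,R+1)$ lie in their intervals of $\tilde{\boldsymbol x}$. The bound then follows from (6), from $C_0\le2q$, and from the identity

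$$e_i=\Psi_i(z,p)-\Psi_i(z',p)+c_i^{\mathsf T}\big(H(z,p)-H(z',p)\big).$$

Iterating (7) gives $|e|_v\le2q\sum_{t\ge0}16^{-t}|a|_{B(v,(t+1)R')}$. Since $\sum_v|a|^2_{B(v,j)}\le\gamma(j)\|a\|^2$, Minkowski's inequality yields

$$\|e\|\le\kappa_0\|a\|,\qquad \kappa_0=2q\sqrt s\,\sum_{t\ge0}16^{-t}\sqrt{\gamma((t+1)R')}.$$

The series converges by Assumption 2. Together with $\|a\|\le\|H(z,p)\|+\|H(z',p)\|+\|e_T\|$, this proves the first assertion.

The lower bound in the second assertion follows from the first assertion and Lemma 1. The upper bound is Theorem 1. For the third assertion, a $1/(4\delta)$-stable parametrization with $j$ parameters gives $\dim_\delta(\xi,p)\le j\log_2(1+4/\delta)$ by Lemma 1, and Theorem 1 applies again. □

Thus, up to constant factors in their number and in the stability constant, the original variables are as good as any modes, averages or nonlinear coordinates.

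## 6 Using the partition in constraint propagation and in global optimization

### 6.1 Propagation of relaxations

Let $\boldsymbol\pi\subset\boldsymbol p\times\tilde{\boldsymbol x}_T$ be a box of width at most $w$. For $\pi\in\boldsymbol\pi$, let $X(\pi)$ be the set of all $x$ within the *original* bounds for which $H(x,\pi)=0$.

As in [21], the dependent variables carry a box $\boldsymbol x^B$ and a relaxation part $\boldsymbol x^C(\pi)=[\check X(\pi),\hat X(\pi)]$. Both are initialized with the intervals in $\tilde{\boldsymbol x}$. Set

$$\Lambda=2C_0L,\qquad U_t=16^{-t}+2\Lambda w.$$

**Definition 6** Let $y^t=(x^t,\bar\pi)$ be the midpoint of $\boldsymbol x^{B,t}\times\boldsymbol\pi$. One *sweep* computes, for every dependent variable and in interval arithmetic,

$$
\begin{aligned}
\boldsymbol x_i^{B,t+1}&=\boldsymbol x_i^{B,t}\cap\left(\Psi_i(y^t)+\tfrac12U_{t+1}[-1,1]\right),\\
\boldsymbol x_i^{C,t+1}(\pi)&=\Psi_i(y^t)+\nabla_x\Psi_i(y^t)^{\mathsf T}\big(\boldsymbol x^{C,t}(\pi)-x^t\big)+\nabla_\pi\Psi_i(y^t)^{\mathsf T}(\pi-\bar\pi)+\Lambda U_t^2[-1,1].
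\end{aligned}
$$

The computation stops if a box becomes empty.

Successive relaxation parts could also be intersected, as in [21]. This is omitted so that the relaxations remain affine.

**Theorem 3** *Under Assumptions 1 and 2, $X(\pi)$ is empty or a singleton for every $\pi\in\boldsymbol\pi$. If a box becomes empty, all these sets are empty. Otherwise, after $t$ sweeps, $\check X$ and $\hat X$ are affine, $X(\pi)\subset\boldsymbol x^{B,t}\cap\boldsymbol x^{C,t}(\pi)$, the width of $\boldsymbol x^{B,t}$ is at most $U_t$, and*

$$|\hat X(\pi)-\check X(\pi)|\le C\,(16^{-t}+w^2)\qquad\text{for all }\pi\in\boldsymbol\pi. \tag{8}$$

*Proof* By (4), every solution lies in $\tilde{\boldsymbol x}$. By (6), two elements $x,x'\in X(\pi)$ satisfy $|x-x'|\le|x-x'|/16$, so they coincide.

The width of $\boldsymbol x^{B,t}$ is at most $U_t$ by construction. Suppose that $x\in X(\pi)$ lies in both enclosures at step $t$. Then $x_i=\Psi_i(x,\pi)$, and (6) gives

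$$|x_i-\Psi_i(y^t)|\le\frac{U_t}{32}+\frac{\Lambda w}2\le\frac{U_{t+1}}2.$$

Since $|(x,\pi)-y^t|\le U_t$, the Taylor remainder of $\Psi_i$ is at most $\Lambda U_t^2$. Hence $x$ lies in both enclosures at step $t+1$.

Each endpoint of $\boldsymbol x^{C,t+1}(\pi)$ is an affine function of $\pi$ and of the previous endpoints, because the coefficients and their signs do not depend on $\pi$. By induction, the endpoints are affine in $\pi$.

Lastly, the width $D_t$ of $\boldsymbol x^{C,t}(\pi)$ satisfies $D_0\le1$ and

$$D_{t+1}\le\frac{D_t}{16}+2\Lambda U_t^2\le\frac{D_t}{16}+4\Lambda\cdot256^{-t}+16\Lambda^3w^2.$$

Summing the geometric series gives $D_t\le(1+69\Lambda)16^{-t}+18\Lambda^3w^2$. □

### 6.2 Reduced-space branch-and-bound

Let $0<w\le1$ and perform $\lceil\frac12\log_2(1/w)\rceil$ sweeps. Write $\boldsymbol x^B=[\underline x,\overline x]$ for the final box and $y^t$ for the final midpoint. For each scalar function $c$ in (P), define the affine function

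$$\tilde c(\pi)=c(y^t)+\nabla c(y^t)^{\mathsf T}\Big(\big(\tfrac12(\check X(\pi)+\hat X(\pi)),\pi\big)-y^t\Big).$$

By Taylor's theorem and Theorem 3, there is a constant $C_1$ such that

$$|c(x,\pi)-\tilde c(\pi)|\le\eta\equiv C_1w^2\qquad\text{for }\pi\in\boldsymbol\pi,\ x\in\boldsymbol x^B\cap\boldsymbol x^C(\pi). \tag{9}$$

This includes $c=f$, which is an average of the $f_v$. The lower bounding problem is a linear program in the independent variables alone:

$$\min_{\pi\in\boldsymbol\pi}\ \tilde f(\pi)-\eta\quad\text{s.t.}\quad \tilde G(\pi)\le\eta,\quad|\tilde H(\pi)|\le\eta,\quad\check X(\pi)\le\overline x,\quad\hat X(\pi)\ge\underline x. \tag{R}$$

For each cube $\boldsymbol p$, the nodes are dyadic cubes in $\boldsymbol p\times[0,1]^T$, beginning with those of side $1/q$. A node of side $w$ is intersected with $\boldsymbol p\times\tilde{\boldsymbol x}_T$, and (R) is formed. The node is deleted if a box is empty or (R) is infeasible. Otherwise it is a *leaf* if $2C_1w^2\le\varepsilon$, and it is bisected in all coordinates if not. Fathoming by value is not needed for the following bounds.

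Let $\mathcal N(w)$ be the least number of axis-parallel cubes of side $w$ that cover the $2C_1w^2$-feasible points of (P).

**Theorem 4** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le1/2$. Suppose that for every $p$ there is $\xi\in[\delta,1-\delta]^m$ with*

$$\dim_\delta(\xi,p)+\|H(\xi,p)\|^2\le k.$$

*Then the method either proves that (P) is infeasible, or returns $LBD\le f^*$ and an $\varepsilon$-feasible point with objective value at most $LBD+\varepsilon$. The number of nodes is bounded by each of*

$$C\,(C/\varepsilon)^{(d+Ck)/2}\log(1/\varepsilon)\qquad\text{and}\qquad C^{k+1}\Big(1+\sum_w\mathcal N(w)\Big), \tag{10}$$

*where the sum is over dyadic $w\le1/q$ with $2C_1w^2>\varepsilon$. Each node requires at most $C(k+1)N\log(1/\varepsilon)$ operations and one linear program with at most $d+Ck$ variables and $CN$ constraints.*

*Proof* By Theorem 3 and (9), a feasible point of (P) in a node gives a feasible point of (R) with no larger objective value. Hence (P) is infeasible if there are no leaves. Otherwise, the least value $LBD$ of (R) over all leaves is at most $f^*$.

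Conversely, let $\pi$ solve (R). The last two constraints show that there is $x\in\boldsymbol x^B\cap\boldsymbol x^C(\pi)$. By (9), $(x,\pi)$ is $2\eta$-feasible, and its objective value exceeds that of (R) by at most $2\eta$. The best leaf therefore supplies the required point.

Let $n=d+|T|$. Theorem 1 gives $n\le d+Ck$. Every node has side at least $\sqrt{\varepsilon/C}$, so there are at most $C\log(1/\varepsilon)$ levels. For each of the $q^d$ cubes $\boldsymbol p$, there are at most $w^{-n}$ nodes of side $w$. This proves the first bound in (10).

A node of side $w$ that is bisected contains the independent part of a $2C_1w^2$-feasible point. The projection of a covering cube meets at most $3^n$ such nodes, and each has $2^n$ children. Thus each $\boldsymbol p$ contributes at most $q^{|T|}+6^n\sum_w\mathcal N(w)$ nodes, which proves the second bound.

A sweep updates the $n+1$ coefficients of each affine bound in $C(n+1)N$ operations. This gives the cost per node. □

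For fixed $k$ and $\varepsilon$, the total work is $O(N)$, since linear programs in a fixed number of variables are solved in linear time [16]. For $k=O(\log N)$ and fixed $\varepsilon$, the number of nodes is polynomial in $N$. The second bound in (10) shows that the possibly superfluous variables in $T$ cost only a factor $C^{k+1}$. The dependence on $\varepsilon$ is governed by the size of the nearly feasible set. No condition is imposed on the minimizers of (P).

## 7 Cost of the method and lower bounds

If $\gamma$ is a polynomial, then $R=O(\delta^{-2}\log(1/\delta))$, and $q$ and the constants in (1) and (8) are polynomial in $1/\delta$. The ball update is more expensive. On a square grid, each equation couples the cell indices in at most three consecutive rows of a ball. Dynamic programming over the rows therefore performs one update in $q^{O(R)}$ operations. For fixed $s,d,L$, all ball updates together cost

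$$2^{O(\delta^{-2}\log^2(1/\delta))}N. \tag{11}$$

It will now be shown that this cannot be improved substantially, and that some restriction on the network is needed.

An *enclosure algorithm* receives $\delta$ and rational polynomial equations with $d=0$. Whenever it halts, it returns a box that contains all solutions in $\boldsymbol x$. It *succeeds* if this box has width less than $1/3$. An instance is *$\delta$-rigid* if it has a solution $\xi\in[\delta,1-\delta]^m$ with $\dim_\delta(\xi)=0$. Under Assumptions 1 and 2, the ball updates succeed on all $\delta$-rigid instances by Lemmas 3 and 4.

**Theorem 5** *There are fixed $s$ and $L$ for which the following hold for instances satisfying Assumption 1.*

1. *There are fixed $\Delta$ and $\delta$ such that, unless $\mathrm P=\mathrm{NP}$, no enclosure algorithm succeeds in polynomial time on all $\delta$-rigid instances on networks of maximum degree $\Delta$.*
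2. *Under the exponential time hypothesis, there is no $\tau>0$ for which an enclosure algorithm succeeds in time $2^{O(\delta^{-2+\tau})}N^{O(1)}$, for all $\delta$, on all $\delta$-rigid instances on square grids.*

*Proof* We use the quasi-linear PCP theorem together with the preprocessing lemma of Dinur [8]. They provide absolute constants $\Delta$ and $g,h\in(0,1]$, a fixed alphabet, and a polynomial-time reduction with the following properties.

- A 3-CNF formula with $n_0$ clauses is mapped to a multigraph of degree at most $\Delta$ on $n\le n_0(\log n_0)^{O(1)}$ vertices, with a binary constraint on each edge.
- At least $h\min(|S|,n-|S|)$ edges leave each vertex set $S$.
- If the formula is satisfiable, all constraints can be satisfied. Otherwise every assignment violates at least $gn$ of them.

Add a blank letter to the alphabet. Declare an edge satisfied if both ends are blank, or if neither is blank and the original constraint holds. The all-blank assignment is then a solution, and a satisfiable formula gives a second one.

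Suppose that the formula is unsatisfiable, and let $S$ be the set of nonblank vertices of an assignment. If $n-|S|\ge gn/(2\Delta)$, at least $hg|S|/(2\Delta)$ edges leave $S$, and all of them are violated. Otherwise, filling the blanks arbitrarily shows that at least $gn/2$ violated edges lie inside $S$. In both cases, with $c=hg/(2\Delta)$,

$$\text{at least }c|S|\text{ edges are violated.} \tag{12}$$

Encode letters by strings of $s_0$ bits, so that the zero string is the blank and the other strings map onto the original alphabet. Represent each bit by a variable $u_i\in[-1,2]$ with the equation $u_i(1-u_i)=0$. For each edge, equate to zero the multilinear polynomial that is $1$ on violating strings and $0$ on the others. Two networks are used.

For the first assertion, the network is the graph itself. For an unsatisfiable formula, (12) shows that every Boolean vector $b$ satisfies $\|b\|^2\le\kappa_1^2\|H(b)\|^2$ with $\kappa_1^2=s_0/c$.

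For the second assertion, take the $n\times n$ grid. Site $(i,j)$ holds a row copy of string $i$ and a column copy of string $j$. Linear equations identify adjacent row copies along each row, adjacent column copies along each column, and the two copies at each site $(i,i)$. The equation of an edge $ij$ is placed at $(i,j)$.

Let a Boolean vector $b$ violate $\nu=\|H(b)\|^2$ of these equations. At most $\nu$ strings have inconsistent copies, so the row copies on the diagonal violate at most $(1+\Delta)\nu$ edges. For an unsatisfiable formula, (12) shows that only $O(\nu)$ strings have any nonzero copy. Each string has $2n$ copies. Hence $\|b\|^2\le\kappa_1^2\|H(b)\|^2$ with $\kappa_1^2=O(n)$.

In either construction, let $b$ be a Boolean vector nearest to $u\in[-1,2]^m$. Then $|u_i-b_i|\le2|u_i(1-u_i)|$, so $\|u-b\|\le2\|H(u)\|$. The Euclidean Lipschitz constant of $H$ is bounded by an absolute constant. For an unsatisfiable formula it follows that

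$$\|u\|\le\kappa\|H(u)\|\qquad\text{with }\kappa=O(\kappa_1).$$

If $\delta<1/(2\kappa)$, all points of a $\delta$-packing at $0$ have norm less than $r/2$, so there is at most one.

Now substitute $z=(u+1)/3$. An unsatisfiable formula gives a $\delta$-rigid instance, with fixed $\delta$ in the first construction and $\delta=\Omega(n^{-1/2})$ in the second. A satisfiable formula gives two solutions that differ by $1/3$ in some coordinate, so no enclosure algorithm can succeed.

Running the supposed algorithm up to its time bound therefore decides satisfiability. In the first case this takes polynomial time. In the second case it takes time $2^{o(n_0)}$, which contradicts the exponential time hypothesis by the sparsification lemma [12]. □

## 8 Illustrative examples

*Example 1* Let each site carry two variables with the equations $z_1+z_2=1$ and $z_1-z_2=0$. Either equation alone allows each variable to take every value in $[0,1]$. Updates that use one equation at a time therefore change nothing at a site unless one of its variables is independent. Such updates need $N$ independent variables. On the other hand, $\|H(z)\|=\sqrt2\,\|z-\xi\|$ for $\xi=(\frac12,\dots,\frac12)$. Hence $\dim_\delta(\xi)=0$, and Theorem 1 gives $T=\emptyset$.

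*Example 2* Let $H$ be affine with Jacobian $J$, let $\xi$ be an interior point, and let $\nu(t)$ count the eigenvalues of $J^{\mathsf T}J$ that are at most $t^2$. Then

$$2\nu(\delta/4)\le\dim_\delta(\xi)\le\nu(4\delta)\log_217.$$

For the lower bound, take a maximal $r$-separated set in a small ball of radius $4r$ in the first $\nu(\delta/4)$ eigendirections. For the upper bound, note that a $\delta$-packing remains $r/2$-separated after projection onto the first $\nu(4\delta)$ eigendirections. Thus Definition 1 extends the numerical nullity of a matrix.

*Example 3* Suppose that $H(\cdot,p)=0$ has a set $Z^*$ of $M$ solutions, one of them in $[\delta,1-\delta]^m$. Suppose also that $\operatorname{dist}(z,Z^*)\le\kappa\|H(z,p)\|$ on $\boldsymbol x$, with $\kappa<1/(2\delta)$. In a $\delta$-packing at a solution, distinct points have distinct nearest solutions. Hence $|T|\le C\log_2M$.

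*Example 4* On a mesh of degree $\Delta$, let $u_v\in[-1,2]$ and

$$h_v=u_v\left((u_v-1)^2+\tfrac14\right)+a\sum_{v'\sim v}(u_v-u_{v'})-b_v(p),\qquad 0\le a\le\frac1{256\Delta}.$$

The forcing satisfies $|b_v|\le1$, has bounded derivatives, and vanishes outside a set $S$ of $j$ sites. The Jacobian is singular at $u\equiv\frac12$. Already for $a=0$, the value $b_v=0.24$ on $S$ gives $3^j$ solutions, and $b_v=\frac14$ is a turning point.

Take $\xi=0$, so that $\|H(\xi,p)\|^2\le j$. The cubic term has absolute value at least $|u_v|/4$, and the coupling has norm at most $2a\Delta$. Every point of a $\frac1{32}$-packing therefore satisfies $\|u\|_{V\setminus S}\le r/4$. The restrictions to $S$ are $r/2$-separated, so there are at most $17^j$ points. After rescaling to $[0,1]^m$, Theorem 4 applies with $k=O(j)$ for every size of the mesh.

*Example 5* On an expander of bounded degree, impose $z_u=z_v$ on every edge. By the spectral gap, $\Pi(z)=N^{-1/2}\sum_vz_v$ is a stable parametrization with one parameter and a constant independent of $N$. Comparing two constant vectors shows that a $\kappa$-stable parametrization by coordinates needs at least $N/\kappa^2$ of them. Hence Theorem 2 fails if Assumption 2 is replaced by a bound on the degree.

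## 9 Conclusion

For smooth models with bounded local data on networks of subexponential growth, the number of independent variables needed for convergent reverse propagation has been bounded by a geometric property of the equations. If a solution keeps a fixed distance from the bounds, this number agrees with its numerical dimension up to constant factors and a change of resolution. The variables are found in linear time. They determine at most one solution, as anticipated in [21], and the resulting relaxations converge at second order with constants independent of the size of the model.

The results concern asymptotic complexity, and no implementation is reported. The constants are large, and Theorem 5 shows that an exponential dependence on the resolution is unavoidable in the worst case under the exponential time hypothesis. The bounds are informative when the numerical dimension is small at a fixed resolution. This excludes, for example, increasingly fine discretizations of an elliptic equation, whose scaled Jacobians have many small singular values.
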